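# A short proof of the approximation guarantee for greedy dense bi-clique extraction in binary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense bi-cliques describe sets of genetic variants that are jointly associated with sets of brain voxels. Wu et al. (2021) extract them by greedy node deletion, repeated over a grid of side ratios, and state a $\rho(\lambda,m,n)$-approximation guarantee. We give a short proof of this guarantee for binary graphs when the grid contains all side ratios. The two extreme ratios suffice: there the algorithm merely sorts one side by degree, and this yields the constant factor $\min\{\lambda,2\}$ for the logarithmic objective. We also prove the guarantee for the exponentiated objective when the grid contains an optimal side ratio. The accompanying claim of almost full recovery is false in its stated generality. For fixed edge probabilities $0<\pi_0<\pi_1$, comparable sides, planted sets of order $n^{1/2+\epsilon}$ with $0<\epsilon<1/2$, the full grid and fixed tie-breaking, a suitable $\lambda$ exists if $\pi_1>\pi_0^{2\epsilon}$, and none exists if $\pi_1<\pi_0^{2\epsilon}$.

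**Keywords:** approximation ratio, bi-clique, degree sequence, greedy algorithm, imaging-genetics

## 1 Introduction

Voxel-wise genome-wide association studies produce large bipartite graphs, with $m$ genetic variants on one side and $n$ voxels on the other. Wu et al. (2021) summarize such a graph by an *imaging-genetics dense bi-clique* (IGDB). They estimate it by greedily maximizing

$$
d_\lambda(S,T)=\log(|S||T|)+\lambda\log\frac{w(S,T)}{|S||T|},\qquad \lambda>1,
$$

where $w(S,T)$ counts the edges between $S$ and $T$. Their algorithm repeatedly deletes a node of least degree, with degrees on one side multiplied by a parameter $h$ that ranges over a grid. Their Theorem 1, which we take as the main theorem, bounds the optimal value by $\rho$ times the value returned, where

$$
\rho=\rho(\lambda,m,n)=
\begin{cases}
2(mn)^{\frac1\lambda\left(1-\frac2\lambda\right)}, & \lambda\ge 2,\\
2(mn)^{\frac1\lambda-\frac12}, & 4/3<\lambda<2,\\
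(mn)^{1-\frac1\lambda}, & 1<\lambda\le 4/3.
\end{cases}
$$

Guarantees of this type go back to the factor 2 for average-degree density (Charikar, 2000; Khuller and Saha, 2009). The closest analysis for general exponents is that of Kawase and Miyauchi (2017), for ordinary graphs. It derives degree bounds from optimality, follows the deletions until the first optimal node is lost, and estimates a finite difference of the size function. It then balances the result against a separate search for a single edge. Degree bounds from optimality also underlie recent bipartite analyses (Mitrović et al., 2025). The main text of Wu et al. contains no proof, and we have not seen their supplement, so our comparison is with these arguments.

In this article, we show that the theorem as printed needs none of those steps when the grid contains the two extreme side ratios. It suffices to evaluate the objective on the $k$ nodes of largest degree on one side, together with their neighbors. The form of $\rho$ suggests that the guarantee may also have been intended for $\exp(d_\lambda/\lambda)$. We therefore prove that version too, for grids containing an optimal side ratio, using Charikar's charging argument. Finally, we show that the recovery claim in Theorem 2 of Wu et al. needs an additional condition on the edge probabilities, and we prove a corrected version.

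## 2 Motivating Example

Wu et al. describe $h$ as a grid search over $|S|/|T|$, without fixing the grid. Some assumption on the grid is necessary.

Take $\lambda=2$, so that $\rho=2$ and $\exp(d_2)=w^2/(|S||T|)$, and use only $h=1$. Let the graph be the disjoint union of $r$ four-cycles and a star whose $r$ leaves are variants. The leaves are deleted first. While $j\le r$ of them remain,

$$
\exp(d_2)=\frac{(4r+j)^2}{(2r+j)(2r+1)}\le\frac{25}{4}.
$$

Afterwards all degrees are at most 2, so $\exp(d_2)\le4$. The star alone has $\exp(d_2)=r$. For large $r$, the guarantee therefore fails on both the logarithmic and the exponentiated scale.

The natural grid is the *full grid* $\{s/t:1\le s\le m,\ 1\le t\le n\}$. Each of its values is the optimal side ratio of some input, namely $K_{s,t}$ with isolated nodes added. Each result below specifies which grid values it uses.

## 3 Methods

### 3.1 Background and notations

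Let $G=(U,V,E)$ be a binary bipartite graph with $|U|=m$, $|V|=n$ and $E\neq\emptyset$. We call the nodes of $U$ *rows* and those of $V$ *columns*. A *pair* $(S,T)$ consists of nonempty sets $S\subseteq U$ and $T\subseteq V$. With natural logarithms and $\log0=-\infty$,

$$
d_\lambda(S,T)=\lambda\log w(S,T)-(\lambda-1)\log(|S||T|). \tag{1}
$$

**Algorithm 1** (Wu et al., 2021). For each $h$ in a nonempty finite grid $H\subset(0,\infty)$, perform the following *run*, starting from $(U,V)$.

1. In the current subgraph, find a row $i$ and a column $j$ of least degree on their respective sides.
2. Delete $i$ if $h\deg(i)\le\deg(j)$. Otherwise delete $j$.
3. Repeat until one side is empty.

Return a pair $(\tilde S_\lambda,\tilde T_\lambda)$ maximizing $d_\lambda$ among all pairs visited.

The original pseudocode writes $d$ for $h$ in the deletion rule. Ties within a side are broken arbitrarily unless we say otherwise. We write $\tilde d$ for the value returned and $d^*$ for the maximum of $d_\lambda$ over all pairs.

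### 3.2 Graph properties of the greedy runs

The main theorem uses only the following observation. All proofs are in the appendices.

**Lemma 1.** *Let $D_k$ be the sum of the $k$ largest row degrees of $G$, where $k\ge1$ is at most the number of non-isolated rows. If $1/n\in H$, then*

$$
\tilde d\ \ge\ \log D_k-(\lambda-1)\log k .
$$

*If $m\in H$, the same holds for columns.*

For the exponentiated objective we use a second lemma. Part (a) is Charikar's (2000) argument, which we reproduce in full.

**Lemma 2.** *(a) For any pair $(S,T)$, the run with $h=|S|/|T|$ visits a pair $(A,B)$ such that*

$$
\frac{w(A,B)}{\sqrt{|A||B|}}\ \ge\ \frac{w(S,T)}{2\sqrt{|S||T|}}.
$$

*(b) Every run visits a star. In particular, $\tilde d\ge0$.*

## 4 Estimation and Recovery

### 4.1 IGDB estimation

Our first result contains Theorem 1 of Wu et al. for the objective as they define it.

**Theorem 1.** *Let $G$ be a binary bipartite graph with an edge, and suppose that $H$ contains $1/n$ and $m$. For every $\lambda>1$,*

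$$
d^*\le\min\{\lambda,2\}\,\tilde d
\qquad\text{and}\qquad
d^*\le\rho(\lambda,m,n)\,\tilde d .
$$

The exponentiated objective

$$
f_\lambda(S,T)=\exp\{d_\lambda(S,T)/\lambda\}=\frac{w(S,T)}{(|S||T|)^{1-1/\lambda}}
$$

has the same maximizers and is Charikar's density when $\lambda=2$. Write $f^*$ and $\tilde f$ for its optimal and returned values.

**Theorem 2.** *Let $G$ be a binary bipartite graph with an edge, let $\lambda>1$, and suppose that $H$ contains $|S|/|T|$ for some optimal pair $(S,T)$. Then $f^*\le\rho(\lambda,m,n)\,\tilde f$.*

With the full grid, both theorems hold for all $m$, $n$ and $\lambda>1$.

### 4.2 Recovery of the IGDB

Now let edges occur independently, with probability $\pi_1$ on $S_0\times T_0$ and $\pi_0$ elsewhere. The error rate for rows is

$$
e_S=\frac{|S_0\setminus\tilde S_\lambda|}{|S_0|}+\frac{|\tilde S_\lambda\setminus S_0|}{|U\setminus S_0|},
$$

and $e_T$ is defined likewise for columns.

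Theorem 2 of Wu et al. asserts almost full recovery for some $\lambda$ whenever $\pi_1>\pi_0$. Its displayed limit $\mathbb P(e_S+e_T\ge a)\to1$ is evidently a misprint for a limit of 0. Read in this way, the assertion is false, so we cannot prove it at full strength. The following result gives the missing condition.

**Theorem 3.** *Fix $0<\pi_0<\pi_1\le1$ and $0<\epsilon<1/2$. Let $m=\Theta(n)$ and $|S_0|,|T_0|=\Theta(n^{1/2+\epsilon})$.*

*(a) Suppose that $\pi_1>\pi_0^{2\epsilon}$, that $|S_0|/|T_0|\in H$, and that ties within each side are broken by an order fixed in advance. Then, for some constant $c>0$, the choice $\lambda=c\log n$ gives $e_S+e_T\to0$ in probability.*

*(b) Suppose either that $\pi_1<\pi_0^{2\epsilon}$ and $1/n\in H$, or that $\pi_1<\pi_0^{1/2+\epsilon}$ and $H$ is arbitrary. Then, with probability tending to 1, $e_S+e_T\ge1/2$ for all $\lambda>1$ simultaneously.*

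For example, recovery fails for every grid and every $\lambda$ when $\pi_0=1/4$, $\pi_1=1/3$ and $\epsilon=1/4$. Any $\lambda$ large enough to favor the IGDB over the whole graph already favors a single edge over the IGDB.

## 5 Discussion

We have reduced the logarithmic guarantee to an inequality about sorted degrees. The proof needs no charging argument, no degree threshold for optimal nodes and no balancing of two bounds. It also shows that two runs achieve a factor independent of the size of the graph.

The simplification for the exponentiated objective is more modest. That statement contains Charikar's theorem at $\lambda=2$, and we retain his charging argument and the balancing idea of Kawase and Miyauchi (2017, Corollary 1). We dispense with the optimality conditions, the finite differences and the separate search for an edge.

The binary setting is that of the original theorem, which is stated for $G=(U,V,E)$. It cannot be extended to arbitrary weights. Take $K_{4,4}$ with unit weights and a disjoint edge of weight 3. Every run destroys the heavy edge first, so all visited pairs have mean weight at most 1 and $\tilde d\le\log25$. However, $d^*\ge\lambda\log3$, while $\rho\to2$ as $\lambda\to\infty$. Both forms of the guarantee then fail.

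Theorem 3 leaves open the boundary case $\pi_1=\pi_0^{2\epsilon}$ for the full grid.

## Appendix A: Proofs of the approximation guarantees

### A.1 The main theorem

**Proof of Lemma 1.** Take $h=1/n$. Since $\deg(i)\le n$, the run deletes a column only if it is isolated. Row degrees therefore never change, and the rows leave in nondecreasing order of degree.

Consider the step that reduces the number of rows from $k$ to $k-1$. Just before it, the pair has $k$ rows and $D_k$ edges. The deleted row has positive degree, so the deletion rule shows that no column is isolated. Hence there are at most $D_k$ columns, and (1) gives

$$
\tilde d\ge\lambda\log D_k-(\lambda-1)\log(kD_k)=\log D_k-(\lambda-1)\log k .
$$

For $h=m$, exchange rows and columns. The only difference is the possible tie $\deg(i)=1$, $\deg(j)=m$. In that case the current pair is one column joined to all $m$ rows. This is the pair required for $k=1$, and those for $k\ge2$ have already been visited. ∎

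**Proof of Theorem 1.** Let an optimal pair have $w$ edges and sides of sizes $s\le t$. By (1), it has no isolated node. Apply Lemma 1 to the side of $G$ containing its $s$ nodes, noting that $D_s\ge w$ and $D_1\ge w/s$.

If $\lambda\le2$, then $st\ge s^\lambda$, and $k=s$ gives

$$
d^*\le\lambda\{\log w-(\lambda-1)\log s\}\le\lambda\tilde d .
$$

If $\lambda\ge2$, then $w\le st$ and $k=1$ give

$$
d^*=\log\frac{w^2}{st}+(\lambda-2)\log\frac{w}{st}\le2\log\frac ws\le2\tilde d .
$$

It remains to compare with $\rho$, using $\tilde d\ge\log D_1\ge0$. For $\lambda>4/3$ we have $\rho\ge2$. For $\lambda\le4/3<\log4$ and $mn\ge4$, we have

$$
\log\lambda\le\lambda-1\le(1-1/\lambda)\log4\le\log\rho .
$$

For $mn\le3$ we have $s=1$, so $d^*=\log w\le\tilde d\le\rho\tilde d$. ∎

### A.2 The exponentiated objective

**Proof of Lemma 2.** (a) Put $s=|S|$ and $t=|T|$. Give each row the score $s\deg$ and each column the score $t\deg$, so that the run always deletes a node of least score. Let $M$ be the largest score of a node at its deletion, and let $(A,B)$ be the pair just before that deletion.

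Every edge between $S$ and $T$ disappears with one of its endpoints. Therefore $w(S,T)\le s(M/s)+t(M/t)=2M$. All scores in $(A,B)$ are at least $M$, so $w(A,B)\ge|A|M/s$ and $w(A,B)\ge|B|M/t$. Take the geometric mean of these two bounds.

(b) Consider the last visited pair that has an edge. The node deleted next meets all of its edges. That node has positive degree, so no node of the pair is isolated. The pair is thus a star, and its value is the logarithm of its number of edges. ∎

**Proof of Theorem 2.** Put $\tau=1/\lambda$, $N=mn$ and $R=f^*/\tilde f$. For the given optimal pair, put $P=|S||T|$ and $w=w(S,T)$, so that $f^*=wP^{\tau-1}\le P^\tau$.

The algorithm visits the whole graph, a star, and the pair $(A,B)$ of Lemma 2(a). With $Q=|A||B|$, their values are at least $wN^{\tau-1}$, $1$ and $\tfrac12wP^{-1/2}Q^{\tau-1/2}$, respectively. Hence

$$
R\le(N/P)^{1-\tau},\qquad R\le P^\tau,\qquad R\le2(P/Q)^{\tau-1/2}.
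$$

Since $1\le P,Q\le N$, the first bound settles $\lambda\le4/3$ and the third settles $4/3<\lambda<2$. For $\lambda\ge2$, the second and third give

$$
R=R^{1-2\tau}R^{2\tau}\le P^{\tau(1-2\tau)}\,2^{2\tau}(Q/P)^{\tau(1-2\tau)}\le2N^{\tau(1-2\tau)}.\qquad∎
$$

## Appendix B: Proof of Theorem 3

We use two classical inequalities.

- **Hoeffding (1963).** A sum of $r$ independent $[0,1]$-valued variables exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/r)$. The same bound holds for the lower tail.
- **Harris (1960).** For finitely many independent Bernoulli variables, an increasing event $I$ and a decreasing event $J$ satisfy $\mathbb P(I\cap J)\le\mathbb P(I)\mathbb P(J)$.

The strategy of showing that planted nodes survive low-degree removal is due to Feige and Ron (2010), for planted cliques. Gheissari et al. (2023) follow it, using stochastic domination of the surviving degrees. We adapt that strategy here.

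Put $s_0=|S_0|$, $t_0=|T_0|$, $P_0=s_0t_0$, $N=mn$, $L=\log(m+n)$ and $\delta=\pi_1-\pi_0$. For a pair $(S,T)$, define

$$
P=|S||T|,\qquad p=\frac{w(S,T)}{P},\qquad q=\frac{|S\cap S_0||T\cap T_0|}{P}.
$$

Then $d_\lambda=\log P+\lambda\log p$ and $q\le\min\{1,P_0/P\}$.

### B.1 Two concentration bounds

With probability tending to 1, all pairs satisfy

$$
|p-\pi_0-\delta q|\le\sqrt{2L/\min\{|S|,|T|\}}. \tag{2}
$$

Indeed, by Hoeffding's inequality, a pair with $k$ nodes violates (2) with probability at most $2(m+n)^{-2k}$. There are at most $(m+n)^k$ such pairs, and we sum over $k\ge2$.

Next consider the run $h=s_0/t_0$ with fixed tie-breaking. For a surviving node $z$, let $\mu(z)$ be the sum of the edge probabilities between $z$ and the survivors on the other side. With probability tending to 1, every survivor at every step satisfies

$$
\deg(z)\ge\mu(z)-\sqrt{2(m+n)L}. \tag{3}
$$

To see this, fix a sequence $\sigma$ of $k$ distinct nodes whose removal leaves both sides nonempty, and a node $z\notin\sigma$. Condition on all edge indicators with an endpoint in $\sigma$.

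The event that the first $k$ deletions are $\sigma$ is increasing in the remaining indicators. This is because an added edge between survivors leaves the degrees of the nodes of $\sigma$ unchanged and can only raise those of their competitors. The failure of (3) for $z$ in the graph with $\sigma$ removed is a decreasing event. Its probability is at most $(m+n)^{-4}$, by Hoeffding's inequality.

Apply Harris's inequality, remove the conditioning, and sum over $\sigma$. The probability that $z$ survives $k$ deletions and violates (3) is then at most $(m+n)^{-4}$. A union bound over $k$ and $z$ proves (3).

From now on we assume (2), and in part (a) also (3).

### B.2 Proof of part (a)

The condition $\pi_1>\pi_0^{2\epsilon}$ allows us to choose $c>0$ with

$$
c\log(\pi_1/\pi_0)>1-2\epsilon,\qquad c\log(1/\pi_1)<2\epsilon. \tag{4}
$$

Set $\lambda=c\log n$ and $\eta=L^{-2}$.

*The run $h=s_0/t_0$ passes close to the IGDB.* This run deletes a node of least score, where rows have score $\deg/t_0$ and columns have score $\deg/s_0$. Suppose that the current pair $(S,T)$ contains $(S_0,T_0)$. Put $x=|S|/s_0$ and $y=|T|/t_0$, and suppose that $\max\{x,y\}\ge1+\eta$. By symmetry, take $x\ge y$.

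By (3), every planted node has score at least $\pi_0y+\delta-o(1)$. The set $S\setminus S_0$ has at least $\eta|S|/2$ rows. Applying (2) to $(S\setminus S_0,T)$ and using $y\le x$, their mean score is at most

$$
\pi_0y+y\sqrt{\frac{2L}{|T|}}+x\sqrt{\frac{4L}{\eta|S|}}
\le\pi_0y+\frac{\sqrt{2Ln}}{t_0}+\frac{\sqrt{4Lm/\eta}}{s_0}
=\pi_0y+o(1).
$$

These errors are uniform over the steps, so for large $n$ the next deleted node is not planted.

The run therefore reaches a pair containing $(S_0,T_0)$ with $x,y<1+\eta$. By (2), this pair has $p\ge\pi_1-O(\eta)$. Since $\lambda\eta\to0$,

$$
\tilde d\ge\log P_0+\lambda\log\pi_1-o(1). \tag{5}
$$

*The output is close to the IGDB.* Let $P,p,q$ now refer to the output. Since $\log P\ge\tilde d$, (4) and (5) give $P=\Omega(n^{1+\kappa})$ for a constant $\kappa>0$. Both sides of the output thus have size $\Omega(n^\kappa)$, so the error in (2) is $o(1/\lambda)$. Inequality (5) becomes

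$$
\log\frac P{P_0}\ \ge\ \lambda\log\frac{\pi_1}{\pi_0+\delta q}-o(1). \tag{6}
$$

The left side is at most $(1-2\epsilon)\log n+O(1)$. By the first inequality in (4), $q$ is therefore bounded away from 0. The left side is also at most $\log(1/q)$, and so is bounded above. As $\lambda\to\infty$, (6) forces $q\to1$.

Moreover, (6) gives $-o(1)\le\log(P/P_0)\le\log(1/q)$, so $P/P_0\to1$. Hence $|\tilde S_\lambda\cap S_0||\tilde T_\lambda\cap T_0|$ is asymptotic to both $|\tilde S_\lambda||\tilde T_\lambda|$ and $s_0t_0$. It follows that $|\tilde S_\lambda\triangle S_0|=o(s_0)$ and $|\tilde T_\lambda\triangle T_0|=o(t_0)$, which gives $e_S+e_T\to0$. ∎

### B.3 Proof of part (b)

Both hypotheses imply $\pi_1<1$. By (2), the density $p_G$ of the whole graph is $\pi_0+o(L^{-2})$. Put $\beta=1$ under the first hypothesis and $\beta=0$ under the second. Lemma 1 with $k=1$, or Lemma 2(b), respectively, gives

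$$
\tilde d\ge\beta\log n-O(1).
$$

Suppose that, for arbitrarily large $n$, some graph satisfying (2) and some $\lambda>1$ give $e_S+e_T<1/2$. The output then has at least $s_0/2$ rows and $t_0/2$ columns. Its parameters therefore satisfy $p=\pi_0+\delta q+o(L^{-2})$. Also,

$$
P\le(s_0+m/2)(t_0+n/2)\le N/2
$$

for large $n$. Comparing the output with the whole graph, and using the lower bound on $\tilde d$, we get

$$
\lambda\log\frac p{p_G}\ge\log\frac NP\ge\log2,
\qquad
\lambda\log\frac1p\le\log P-\beta\log n+O(1). \tag{7}
$$

Since $p\le\pi_1+o(1)$, the second inequality gives $\lambda=O(L)$. If $P\ge L^2P_0$, then $q\le L^{-2}$ and $\lambda\log(p/p_G)\le O(1/L)$, contradicting the first. Hence $\log P\le(1+2\epsilon+o(1))\log n$, and (7) yields

$$
\lambda\log\frac{\pi_1}{\pi_0}\ge(1-2\epsilon-o(1))\log n,
\qquad
\lambda\log\frac1{\pi_1}\le(1+2\epsilon-\beta+o(1))\log n .
$$

Eliminating $\lambda$ and letting $n\to\infty$ gives

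$$
(2-\beta)\log\frac1{\pi_1}\le(1+2\epsilon-\beta)\log\frac1{\pi_0}.
$$

This says $\pi_1\ge\pi_0^{2\epsilon}$ when $\beta=1$, and $\pi_1\ge\pi_0^{1/2+\epsilon}$ when $\beta=0$. In each case it contradicts the hypothesis. ∎
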